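# The horizons of finite-step ISS small-gain conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-step small-gain conditions estimate the subsystems of a discrete-time network after $M$ steps. This paper determines which sets of horizons $M$ can satisfy the max-form condition. For $\ell\ge2$ subsystems with prescribed local functions, we give a necessary and sufficient combinatorial criterion. It implies, for arbitrary dynamics, that the set of horizons is eventually periodic, and that $\ell+1$ pairwise coprime horizons force all sufficiently large ones, whereas $\ell$ need not. We determine all periodic patterns that occur. If $2,\dots,m-1$ are horizons but $m$ is not, the largest possible $m$ is $\exp(\ell^{1/2+o(1)})$. When the local functions may be redesigned for each horizon, eventual periodicity persists for continuous networks of scalar subsystems and stability of the origin. With one planar and one scalar subsystem, however, every set closed under taking multiples occurs.

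**Index Terms:** large-scale discrete-time systems, finite-step Lyapunov functions, input-to-state stability, small-gain conditions

## I. Introduction

Small-gain theorems deduce input-to-state stability (ISS) of a network from estimates for its parts [9]. The classical estimates concern one time step and exclude subsystems that are unstable on their own. Building on an idea of Aeyels and Peuteman [2], finite-step conditions remove this restriction by estimating the solutions after $M$ steps. We call $M$ a *horizon* if the resulting gains can be chosen to satisfy the small-gain condition.

Such conditions were developed by Gielen and Lazar [3], Geiselhart, Lazar and Wirth [4], and Geiselhart and Wirth [5]. Noroozi, Geiselhart, Grüne, Rüffer and Wirth [1] extended them to ISS with respect to closed sets. They propose to fix the local functions as scaled measurement functions and to increase $M$ until the test succeeds. Later work treats infinite networks [6], fixed-time ISS [7] and predictive control [8]. The converse theorems in [1], [5], [6] show that every large $M$ is a horizon, assuming exponential ISS or an additional inequality for the decay rate.

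This leaves a basic question: *what can the set of horizons be, and when does success at some horizons force success at others?* The step numbers of a single Lyapunov function are closed under addition. The gains, however, are chosen afresh for each $M$, and a linear network can pass the test at $2$ and $3$ but fail at $5$. The only evident rule is that multiples of horizons are horizons.

We show that the number $\ell\ge2$ of subsystems imposes further rules. For prescribed local functions, the results are as follows.

- The possible sets of horizons are characterized exactly. Each is realized by a smooth ISS network of $\ell$ scalar subsystems (Theorem 6). For $\ell=2$ they are the intersections of unions of two additive semigroups (Theorem 7).
- If $\ell+1$ pairwise coprime integers are horizons, so is every integer at least as large as their product. The number $\ell+1$ is optimal (Theorem 8).
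- The set of horizons is eventually periodic, and we list all its possible periodic parts (Theorem 9). This resembles the Skolem–Mahler–Lech theorem for linear recurrences, but needs no algebraic structure in the dynamics.
- An unbroken run of horizons $2,3,4,\dots$ can end as late as $\exp(\ell^{1/2+o(1)})$, and no later (Theorem 11).

If the local functions may also depend on $M$, the answer depends on the dimensions of the subsystems (Theorem 10). For continuous dynamics and stability of the origin, networks of scalar subsystems remain eventually periodic. One planar and one scalar subsystem realize every set closed under multiples.

To our knowledge, the structure of the set of horizons has not been studied before. Obstructions to separable Lyapunov functions in continuous time are given in [11]. Our proofs use the decay paths of Dashkovskiy, Rüffer and Wirth [9], [10], the near-unanimity argument of Baker and Pixley [12], a counting argument of Dushnik [13], and superimposed codes [14]. Lewis and Souza [15] used ideas of the last two kinds to estimate the dimension of the divisibility order.

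Section II fixes notation, and Section III proves the characterization. Section IV derives the structure theorems. Section V gives applications, and Section VI concludes. Two lemmas are proved in the appendix.

## II. Notation

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb R_+=[0,\infty)$. A *semigroup* is a possibly empty subset of $\mathbb N$ closed under addition. The semigroup generated by $A$ is $\langle A\rangle$. The symbol $[P]$ equals $1$ if the statement $P$ holds and $0$ otherwise.

Throughout, $|\cdot|$ is the maximum norm, $\|u\|=\sup_k|u(k)|$, and $\mathbf 1=(1,\dots,1)$. Vectors are ordered componentwise, and $s\ll t$ means $s_i<t_i$ for all $i$. Componentwise maxima and minima are denoted by $\vee$ and $\wedge$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning, and $\alpha<\mathrm{id}$ means $\alpha(r)<r$ for all $r>0$.

## III. Horizons and Finite-Step Lyapunov Functions

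Consider the system
$$x(k+1)=g(x(k),u(k)),\qquad x=(x_1,\dots,x_\ell)\in\mathbb R^{n_1}\times\dots\times\mathbb R^{n_\ell}=\mathbb R^n,\tag{1}$$
with continuous $g$, bounded inputs $u$, and solutions $x(k,\xi,u)$. It is *ISS* if $|x(k,\xi,u)|\le\max\{\beta(|\xi|,k),\gamma(\|u\|)\}$ for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$.

As in [1], subsystem $i$ carries a continuous measurement function $\omega_i:\mathbb R^{n_i}\to\mathbb R_+$, such as the distance to a closed set. A *local function* is a continuous $W_i:\mathbb R^{n_i}\to\mathbb R_+$ bounded above and below by $\mathcal K_\infty$-functions of $\omega_i$. A choice of local functions defines a map $W:\mathbb R^n\to\mathbb R_+^\ell$. It is useful to allow arbitrary maps in the next definition.

**Definition 1.** Let $W:\mathbb R^n\to\mathbb R_+^\ell$. An integer $M\in\mathbb N$ is a *horizon* for $W$ if there are $\gamma_{ij}\in\mathcal K_\infty\cup\{0\}$ and $\gamma_u\in\mathcal K$ such that
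$$W_i(x(M,\xi,u))\le\max\Big\{\max_j\gamma_{ij}(W_j(\xi)),\ \gamma_u(\|u\|)\Big\}\tag{2}$$
for all $i,\xi,u$, and
$$\gamma_{i_1i_2}\circ\gamma_{i_2i_3}\circ\dots\circ\gamma_{i_ri_1}<\mathrm{id}\tag{3}$$
for all index sequences of length $r\le\ell$. The *horizon set* $\mathcal H(W)$ consists of all horizons. The union of the sets $\mathcal H(W)$ over all choices of local functions is denoted by $\mathcal H_{\rm free}$.

These are the conditions of [1, Sec. IV]. We use the following known result [9], [10]: condition (3) implies that there are $\sigma_i\in\mathcal K_\infty$ with $\sigma_i^{-1}\circ\gamma_{ij}\circ\sigma_j<\mathrm{id}$ for all $i,j$. It gives the standard Lyapunov form of Definition 1.

**Lemma 2.** *We have $M\in\mathcal H(W)$ if and only if there are $\varphi_i,\alpha\in\mathcal K_\infty$ with $\alpha<\mathrm{id}$, and $\gamma\in\mathcal K$, such that $V=\max_i\varphi_i\circ W_i$ satisfies*
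$$V(x(M,\xi,u))\le\max\{\alpha(V(\xi)),\gamma(\|u\|)\}\tag{4}$$
*for all $\xi,u$. In particular, $\mathcal H(W)$ and $\mathcal H_{\rm free}$ are closed under multiples.*

*Proof.* Given (2) and (3), take $\varphi_i=\sigma_i^{-1}$, and let $\alpha$ be the maximum of $\mathrm{id}/2$ and all $\sigma_i^{-1}\circ\gamma_{ij}\circ\sigma_j$. Given (4), take $\gamma_{ij}=\varphi_i^{-1}\circ\alpha\circ\varphi_j$. Each composition in (3) is then conjugate to a power of $\alpha$. Iterating (4) gives the last claim. ∎

The next two examples have no input and use $W_i=|x_i|$.

**Example 3.** For $m\ge2$, consider the linear network
$$y_1^+=a-b,\qquad y_{k+1}^+=y_k\quad(1\le k\le m-2),\qquad a^+=b^+=y_{m-1}.$$
All solutions vanish after $m+1$ steps. Give $y_k$ the position $k$, and give $a,b$ the position $0$, identified with $m$. After $M$ steps, position $k$ influences only position $k+M$, and only if $k+M\le m$. If $M\nmid m$, the gain graph has no cycle, so $M$ is a horizon. In $m$ steps, $(a,b)=(1,-1)$ with $y=0$ is sent to $(2,2)$, which contradicts (4). Thus the horizons are exactly the non-divisors of $m$.

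**Example 4.** Let $x^+=R_\theta x/(1+x_1^2+x_2^2)$, where $R_\theta$ is the planar rotation by $\theta$. If $M\theta\in\frac\pi2\mathbb Z$, then (4) holds with $V=|\cdot|$. Otherwise, suppose (4) holds, and apply it to the corners of a sublevel set $[-a,a]\times[-b,b]$ of $V$. This gives
$$c\,(a|\cos M\theta|+b|\sin M\theta|)<a,\qquad c\,(a|\sin M\theta|+b|\cos M\theta|)<b,$$
where $c\to1$ as the level tends to zero. Adding the inequalities gives a contradiction. For $\theta=\pi/(2q)$, the horizon set is therefore $q\mathbb N$.

We now introduce the finite objects that account for all failures of the test.

**Definition 5.** An *$\ell$-loop of length $m$* is a sequence $s(0),\dots,s(m)\in\mathbb R^\ell$ with $s(m)=s(0)$. It *admits* $M\in\mathbb N$ if there are strictly increasing $\varphi_{M,i}:\mathbb R\to\mathbb R$ such that $v_M(s)=\max_i\varphi_{M,i}(s_i)$ satisfies
$$v_M(s(k+M))<v_M(s(k))\qquad(0\le k\le m-M).\tag{5}$$

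A loop admits every $M>m$ and no divisor of $m$. Only the orderings of finitely many numbers matter in (5). Hence the existence of an $\ell$-loop of length $m$ admitting given integers is a finite question.

If $S$ is a semigroup and $m\notin S$, then
$$a_S(k)=[\,k\notin S\cup\{0\}\,]-k/m\tag{6}$$
satisfies $a_S(0)=a_S(m)=0$, and $a_S(k+M)<a_S(k)$ for $M\in S$. Thus $a_S$ is a $1$-loop admitting every element of $S$.

**Theorem 6.** *Let $\ell\ge2$ and $H\subset\mathbb N$. The following are equivalent.*

1. *$H=\mathcal H(W)$ for some system (1) and some map $W:\mathbb R^n\to\mathbb R_+^\ell$.*
2. *For every $m\in\mathbb N\setminus H$, some $\ell$-loop of length $m$ admits every element of $H$.*
3. *There is a smooth $f:\mathbb R^\ell\to\mathbb R^\ell$ such that $x^+=f(x)+u$ is ISS and $H=\mathcal H(W)=\mathcal H_{\rm free}$ for $W_i=\omega_i=|x_i|$.*

The implication 1 ⇒ 2 uses neither continuity of $g$ nor the decomposition of the state. It needs only that $W$ has $\ell$ components.

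*Proof.* The implication 3 ⇒ 1 is trivial.

*The implication 1 ⇒ 2.* Fix $m\notin H$, and put $F=H\cap[1,m]$ and $S=\langle F\rangle$. If $m\notin S$, use (6) in every coordinate. Assume from now on that $m\in S$.

For $M\in F$, take $\varphi_{M,i}$ and $\alpha_M$ from Lemma 2. On $\mathbb R_+^\ell$ define
$$v_M(s)=\max_i\varphi_{M,i}(s_i),\qquad \Gamma_M(s)_i=\varphi_{M,i}^{-1}\big(\alpha_M(v_M(s))\big).$$
Then $\Gamma_M$ preserves maxima, and $v_M\circ\Gamma_M=\alpha_M\circ v_M$. For a suitable $\gamma\in\mathcal K$,
$$W(x(M,\xi,u))\le\Gamma_M(W(\xi))\vee\gamma(\|u\|)\mathbf 1.$$

We combine these estimates over all ways of reaching a given time. Put $G_0=\mathrm{id}$, and for $k\in S$ put
$$G_k=\bigwedge\big\{\Gamma_M\circ G_{k-M}:\ M\in F,\ k-M\in S\cup\{0\}\big\}.$$
By induction, using distributivity of $\vee$ and $\wedge$, there are $\gamma_k\in\mathcal K$ with
$$W(x(k,\xi,u))\le G_k(W(\xi))\vee\gamma_k(\|u\|)\mathbf 1.\tag{7}$$
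Each $G_k$ with $k\in S$ is continuous and monotone and vanishes at $0$. It also satisfies $G_k(s)\ge\kappa_k(|s|)\mathbf 1$ for some $\kappa_k\in\mathcal K_\infty$.

Suppose that $G_m(s)\not\ge s$ for all $s\ne0$. Lemma 13 gives $\sigma\in\mathcal K_\infty^\ell$ with $G_m(\sigma(r))\ll\sigma(r)$ for $r>0$. Put
$$v(s)=\max_i\sigma_i^{-1}(s_i),\qquad \alpha(r)=\tfrac12\big(r+v(G_m(\sigma(r)))\big).$$
Then $\alpha\in\mathcal K_\infty$ and $\alpha<\mathrm{id}$. Since $s\le\sigma(v(s))$, we have $v(G_m(s))\le\alpha(v(s))$. By (7) and Lemma 2, $m\in H$, a contradiction.

Hence $G_m(s^*)\ge s^*$ for some $s^*\neq0$. Define $s(0)=s(m)=s^*$, and $s(k)=G_k(s^*)$ for $k\in S$ with $k<m$. These vectors are nonzero. If $k\in S\cup\{0\}$, $M\in F$ and $k+M\le m$, then
$$s(k+M)\le G_{k+M}(s^*)\le\Gamma_M(s(k)).$$
This gives (5) at $k$. Treat the remaining indices $k$ in decreasing order, choosing $s(k)$ so large that (5) holds at $k$ for all $M\in F$. Extending each $\varphi_{M,i}$ by the identity on the negative axis completes the construction.

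*The implication 2 ⇒ 3.* We verify the hypothesis of Lemma 14. Fix $m\notin H$ and its loop. Apply an increasing homeomorphism $\mathbb R\to(2,3)$ to the coordinates and to the values of the $\varphi_{M,i}$. We may then assume that all $s_i(k)$ and all $\varphi_{M,i}(s_i(k))$ lie in $(2,3)$. By piecewise linear interpolation, we may take $\varphi_{M,i}$ continuous, strictly increasing, and equal to the identity outside $(1,4)$.

The finitely many inequalities (5) survive small perturbations of $s(1),\dots,s(m-1)$. As $\ell\ge2$, we may thus assume that $s(0),\dots,s(m-1)$ span distinct lines. Put $z(k)=s(k)$ for $k<m$, and obtain $z(m)$ from $z(0)$ by reversing the sign of its last coordinate. Lemma 14 applies with $N_i(y)=\varphi_{M,i}(|y|)$. ∎

## IV. Horizon Sets of Networks

We call $H$ an *$\ell$-horizon set* if it has the properties in Theorem 6. Throughout, $\ell\ge2$.

**Theorem 7.** *Every intersection of sets of the form $S_1\cup\dots\cup S_\ell$, with semigroups $S_i$, is an $\ell$-horizon set. For $\ell=2$ there are no others.*

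*Proof.* If $H$ is such an intersection and $m\notin H$, then $H$ is covered by $\ell$ semigroups avoiding $m$. Take $s_i=a_{S_i}$ from (6), with values in $(-1,1)$. For $M\in S_i$, use $\varphi_{M,i}(t)=t$ and $\varphi_{M,j}(t)=t-2$ for $j\ne i$. Then (5) holds.

Conversely, let $H$ be a $2$-horizon set, let $m\notin H$, and take its loop. Give each $M\in H$ a color $i\in\{1,2\}$ for which $v_M(s(0))=\varphi_{M,i}(s_i(0))$. It suffices to show that $m$ is not a sum of horizons of one color.

For color $1$, the set $K_M=\{s:v_M(s)<v_M(s(0))\}$ has the form $(-\infty,s_1(0))\times I_M$, where $I_M\subset\mathbb R$ is closed downward. These sets are nested. Suppose $m=M_1+\dots+M_r$ with all terms of color $1$, ordered so that $K_{M_1}\subset\dots\subset K_{M_r}$. By (5) and induction, $s(M_1+\dots+M_j)\in K_{M_j}$. Hence $s(0)=s(m)\in K_{M_r}$, which is impossible. Color $2$ is symmetric. ∎

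The next theorem replaces closure under addition.

**Theorem 8.** *Let $H$ be an $\ell$-horizon set, let $M_0,\dots,M_\ell\in H$, and put $L_j=\operatorname{lcm}_{i\ne j}M_i$. Then*
$$\bigcap_{j=0}^{\ell}\langle M_j,L_j\rangle\subset H.\tag{8}$$
*If the $M_j$ are pairwise coprime, then $H$ contains every $m\ge M_0\cdots M_\ell$. In contrast, an $\ell$-horizon set can contain $\ell$ distinct primes and have infinite complement.*

*Proof.* Suppose $m\notin H$ lies in the intersection, and take its loop. Write $m=k_j+b_jM_j$ with $L_j\mid k_j$ and $k_j,b_j\ge0$. No horizon divides $m$, so $k_j,b_j>0$. For $i\ne j$, the number $k_i$ is a positive multiple of $M_j$. Therefore (5) gives
$$v_{M_j}(s(k_j))>v_{M_j}(s(m))=v_{M_j}(s(0))>v_{M_j}(s(k_i)).$$
Choose a coordinate attaining the maximum in $v_{M_j}(s(k_j))$. In this coordinate, $s(k_j)$ strictly exceeds every $s(k_i)$ with $i\ne j$. Different $j$ thus give different coordinates. This is impossible for $\ell+1$ indices.

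In the coprime case, $\langle M_j,L_j\rangle$ contains every integer from $M_jL_j=M_0\cdots M_\ell$ onward. Finally, $p_1\mathbb N\cup\dots\cup p_\ell\mathbb N$ is an $\ell$-horizon set by Theorem 7. ∎

**Theorem 9.** *Every $\ell$-horizon set is obtained by deleting finitely many elements from a set*
$$P=\bigcap_{Q\in\mathcal Q}\ \bigcup_{q\in Q}q\mathbb N,\tag{9}$$
*where $\mathcal Q$ is a finite family of sets, each consisting of at most $\ell$ prime powers. In particular, it is eventually periodic. Conversely, every set (9) is an $\ell$-horizon set.*

Here an empty intersection is $\mathbb N$, and an empty union is $\emptyset$.

*Proof.* The converse follows from Theorem 7. Let $H$ be an $\ell$-horizon set, and let $P$ consist of those $d$ for which all sufficiently large multiples of $d$ lie in $H$. Then $P$ contains $H$ and is closed under multiples.

We first show that
$$d_0,\dots,d_\ell\in P\quad\Longrightarrow\quad e:=\operatorname{lcm}_{i<j}\gcd(d_i,d_j)\in P.\tag{10}$$
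Choose distinct large primes $p_j$, dividing none of the $d_i$, with $M_j=p_jd_j\in H$. Then $\gcd(M_j,L_j)=\operatorname{lcm}_{i\ne j}\gcd(d_i,d_j)$ divides $e$. All large multiples of $e$ thus lie in every $\langle M_j,L_j\rangle$, and (8) proves (10). Note that a prime power divides $e$ exactly when it divides at least two of the $d_j$.

Call a finite set $Q$ of prime powers a *cover* if every element of $P$ has a divisor in $Q$. We prove three facts.

*Every inclusion-minimal cover has at most $\ell$ elements.* Otherwise take distinct $q_0,\dots,q_\ell\in Q$. By minimality, there are $d_j\in P$ whose only divisor in $Q$ is $q_j$. The number $e\in P$ from (10) then has no divisor in $Q$, a contradiction.

*There are finitely many minimal covers.* For each finite set of prime powers that is not a cover, fix an element of $P$ having no divisor in it. Any cover containing this set contains one of the finitely many prime-power divisors of that element. Starting from the empty set, every minimal cover is therefore reached in a finitely branching tree of depth at most $\ell$.

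*Every $m\notin P$ has no divisor in some minimal cover.* Let $Q_m$ be the set of prime powers not dividing $m$. No element of $P$ divides $m$, so each has a divisor in $Q_m$. By (10), there cannot be $\ell+1$ elements of $P$ of which no two share a divisor in $Q_m$. Take a maximal family of elements with this property. Their divisors in $Q_m$ form a cover, and it contains a minimal one.

Thus (9) holds with $\mathcal Q$ the family of minimal covers. By distributivity, $P$ is a finite union of sets $d\mathbb N$ with $d\in P$. Each has only finitely many elements outside $H$. ∎

We now allow the local functions to change with the horizon.

**Theorem 10.** *Let $\omega_i=|x_i|$.*

1. *If all $\ell$ subsystems of (1) are scalar, then $\mathcal H_{\rm free}$ is a $2\ell$-horizon set. Hence it is eventually periodic, and it is cofinite if it contains $2\ell+1$ pairwise coprime integers.*
2. *For every $H\subset\mathbb N$ closed under multiples, there is a smooth ISS network $x^+=f(x)+u$ on $\mathbb R^2\times\mathbb R$ with $\mathcal H_{\rm free}=H$.*

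By Lemma 2, part 2 exhausts all possibilities. By part 1, no network of at least two subsystems and smaller total dimension would do.

*Proof.* 1) Let $W^\pm$ consist of the $2\ell$ functions $\max\{\pm x_i,0\}$. We show that $\mathcal H_{\rm free}=\mathcal H(W^\pm)$. The inclusion $\supset$ follows by grouping the two terms for each subsystem in Lemma 2.

Let $M\in\mathcal H_{\rm free}$, so that (4) holds for some $V=\max_iV_i(x_i)$ with local functions $V_i$. Put
$$h_{i,\pm}(t)=\max_{0\le\tau\le t}V_i(\pm\tau),\qquad \bar V(x)=\max_{i,\pm}h_{i,\pm}(\max\{\pm x_i,0\}).$$
The curve $\tau\mapsto x(M,\tau\xi,\tau u)$, $\tau\in[0,1]$, is continuous and starts at $0$. Along it,
$$V\le c:=\max\{\alpha(\bar V(\xi)),\gamma(\|u\|)\}.$$
Its $i$th component takes every value between $0$ and $x_i(M,\xi,u)$. Therefore $\bar V(x(M,\xi,u))\le c$.

It remains to make the functions $h=h_{i,\pm}$ strictly increasing. With $\hat\alpha=(\alpha+\mathrm{id})/2$, replace $h$ by
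$$\varphi(t)=\frac{1}{1+t}\,\hat\alpha(h(t))+\frac{t}{1+t}\,h(t).$$
This is a $\mathcal K_\infty$-function, because $\hat\alpha\circ h$ and $h$ are nondecreasing and unbounded, and $\hat\alpha\circ h<h$ on $(0,\infty)$. The resulting function lies between $\hat\alpha\circ\bar V$ and $\bar V$. It therefore satisfies (4) with $\alpha\circ\hat\alpha^{-1}<\mathrm{id}$, so $M\in\mathcal H(W^\pm)$.

2) We apply Lemma 14. For $m\notin H$, put
$$z(k)=\big((2,2k/m),\,1\big)\quad(0\le k<m),\qquad z(m)=\big((2,0),\,-1\big).$$
Let $M\in H$ with $M<m$. Then $m\notin M\mathbb N$. By (6), the numbers $c_k=(5+a_{M\mathbb N}(k))/2\in(2,3)$ satisfy $c_0=c_m$ and $c_{k+M}<c_k$.

Choose a continuous function $c$ from the lines through the origin of $\mathbb R^2$ to $(2,3)$, with value $c_k$ on the line through $(2,2k/m)$ for $k<m$. Let $N_1(y)=|y|$ unless $1<|y|<4$. Along each ray, interpolate linearly in $|y|$ through the values $1,c,4$ at $|y|=1,2,4$. With $N_2=|\cdot|$, we obtain $N(z(k))=c_k$ for $0\le k\le m$, as required. ∎

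## V. Applications

### A. How long can a run of successful tests last?

Let $m^*(\ell)$ be the largest $m$ such that some $\ell$-horizon set contains $2,\dots,m-1$ but not $m$. Thus, if a network passes the test with prescribed local functions at $2,\dots,m^*(\ell)$, it passes at every $M\ge2$.

For example, $m^*(2)=7$. Indeed, $2\mathbb N\cup\langle3,5\rangle=\mathbb N\setminus\{1,7\}$ is a $2$-horizon set. On the other hand, if two semigroups cover $\{2,3,5\}$, one of them contains all integers from $8$ onward.

**Theorem 11.** *As $\ell\to\infty$,*
$$\big(\tfrac14-o(1)\big)\sqrt{\ell\ln\ell}\ \le\ \ln m^*(\ell)\ \le\ (2+o(1))\sqrt\ell\,\ln\ell .$$

*Proof. Upper bound.* We adapt the counting argument of [13]. Let $h=\lceil\sqrt\ell\,\rceil$, let $\mathcal P$ consist of the first $\ell+h$ primes, and put $B=\max\mathcal P$. Since $\ln B=(1+o(1))\ln\ell$, it suffices to show that no $\ell$-loop of length $m\ge B^{2h}$ admits every element of $\mathcal P$.

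Suppose one does. For each coordinate $i$, the sets
$$I_{p,i}=\{t:\varphi_{p,i}(t)<v_p(s(0))\},\qquad p\in\mathcal P,$$
are nested. Choose a prime $p_i$ whose set is smallest. Let $J\subset\mathcal P$ consist of $h$ primes different from all $p_i$. For each $i$, also choose a member of $J$ whose set is smallest within $J$. Some $p\in J$ is chosen for at most $\ell/h\le h$ coordinates.

Let $A$ consist of $J\setminus\{p\}$ and the primes $p_i$ for those coordinates. Then $p\notin A$, and $A$ has at most $2h-1$ elements. For every $i$, some $q\in A$ satisfies $I_{q,i}\subset I_{p,i}$.

The Chinese remainder theorem gives $0\le k<B^{2h}$ with $k\equiv m\pmod p$ and $q\mid k$ for all $q\in A$. As $p\nmid m$, we have $k>0$. By (5), $v_q(s(k))<v_q(s(0))$ for every $q\in A$. Hence $s_i(k)\in I_{p,i}$ for all $i$, that is, $v_p(s(k))<v_p(s(0))$. But (5) also gives $v_p(s(k))>v_p(s(m))=v_p(s(0))$, a contradiction.

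*Lower bound.* Let $m$ be a large prime. We construct sets $T_1,\dots,T_r$ of primes below $m$ with the following property:

> For every prime $p<m$ and every $1\le k\le m$ with $p\nmid k$, some $T_i$ contains $p$ and no prime factor of $k$.

Use singletons for the primes $p\le\ln m$. For the others, form a random set by including each prime $q<m$ independently with probability $\ln q/(2\ln m)$. It avoids the prime factors of $k$ with probability at least $1/2$. It therefore serves a given pair $(p,k)$ with probability at least $\ln\ln m/(4\ln m)$.

Among $\lceil8(\ln m)^2/\ln\ln m\rceil$ independent sets, none serves the pair with probability at most $m^{-2}$. There are fewer than $m^2$ pairs. Hence the desired family exists with
$$r\le(8+o(1))\frac{(\ln m)^2}{\ln\ln m}.$$

Put $s(0)=0$ and
$$s_i(k)=[\,k\text{ has no prime factor in }T_i\,]-k/m\qquad(1\le k\le m).$$
Since $m$ is prime, $s(m)=0$. For a prime $p<m$, take $\varphi_{p,i}(t)=t$ if $p\in T_i$, and $\varphi_{p,i}(t)=t-2$ otherwise. Then
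$$v_p(s(k))=[\,p\nmid k\,]-k/m\qquad(0\le k\le m).$$
So the loop admits all multiples of $p$, and hence all of $2,\dots,m-1$.

A loop of length $1$ admits every $M\ge2$, and coordinates of a loop may be repeated. By Theorem 6, $\mathbb N\setminus\{1,m\}$ is an $\ell$-horizon set whenever $\ell\ge r$. Bertrand's postulate supplies such a prime $m$ with $\ln m=(\frac14-o(1))\sqrt{\ell\ln\ell}$. ∎

### B. Finite libraries of local functions

One may try to select the local functions for each horizon from a fixed finite list. In general, no such list captures all horizons.

**Corollary 12.** *There is a smooth ISS network on $\mathbb R^2\times\mathbb R$, with $\omega_i=|x_i|$, for which every prime square belongs to $\mathcal H_{\rm free}$, but selections from any list of $r$ local functions certify at most $r$ prime squares.*

*Proof.* Apply Theorem 10 to the set of integers that are not squarefree. Collect the listed functions in a map $\mathcal W$ with $r$ components; we may assume that both subsystems are represented. By Lemma 2, $\mathcal H(\mathcal W)\subset\mathcal H_{\rm free}$.

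Every horizon of a selection belongs to $\mathcal H(\mathcal W)$. Indeed, an unselected function can be scaled by a $\mathcal K_\infty$-function to lie below the term of $V$ for the same subsystem. Adding it then leaves $V$ unchanged. If $r+1$ prime squares were certified, Theorem 8 would make $\mathcal H_{\rm free}$ cofinite, a contradiction. ∎

### C. Partial stability, incremental stability and observers

The necessity part of Theorem 6 requires no compactness of the sublevel sets of $W$. Theorems 8, 9 and 11 therefore apply to the closed-set problems in [1, Sec. V], once the local functions are fixed. For partial ISS, $W_i$ may be the norm of the primary variable of subsystem $i$. For incremental stability or distributed observers, it may be the distance between two copies of the state of subsystem $i$. In each case, $\ell+1$ pairwise coprime horizons force all horizons from their product onward, whatever the dimensions and dynamics of the auxiliary variables.

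## VI. Conclusions and Outlook

For prescribed local functions, the horizons of the max-form small-gain condition obey arithmetic laws determined by the number of subsystems. We characterized the possible sets, showed that they are eventually periodic, and found all their periodic parts. For stability of the origin, redesigning the local functions preserves eventual periodicity in continuous networks of scalar subsystems. With a planar subsystem, only closure under multiples remains.

Several questions are left open. We do not know whether $2\ell$ is optimal in Theorem 10. The two bounds in Theorem 11 differ by a factor of order $\sqrt{\ln\ell}$. Our realizations are smooth, and we do not know which sets $\mathcal H_{\rm free}$ occur for polynomial dynamics.

## Appendix

The first lemma is a variant of the path constructions in [9], [10]. We prove the form needed here.

**Lemma 13.** *Let $G:\mathbb R_+^\ell\to\mathbb R_+^\ell$ be continuous and monotone, with $G(0)=0$ and $G(s)\ge\kappa(|s|)\mathbf 1$ for some $\kappa\in\mathcal K_\infty$. Suppose $G(s)\not\ge s$ for all $s\ne0$. Then there is $\sigma\in\mathcal K_\infty^\ell$ with $G(\sigma(r))\ll\sigma(r)$ for all $r>0$.*

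*Proof.* We first enlarge $G$ slightly. The function $\eta(s)=\max_i(s_i-G_i(s))$ is positive for $s\ne0$. Put
$$\rho(t)=\tfrac12\inf_{s,i}\{\eta(s)+|t-G_i(s)|\}.$$
Then $\rho$ is $\frac12$-Lipschitz and $\rho(0)=0$. The lower bound on $G$ shows that the infimum is attained, so $\rho(t)>0$ for $t>0$. Also $\rho(G_i(s))\le\eta(s)/2$. Consequently, $T_i=(\mathrm{id}+\rho)\circ G_i$ defines a map satisfying all hypotheses on $G$, and $T(s)\gg G(s)$ for $s\ne0$.

For $R>\ell$, apply Brouwer's theorem to $s\mapsto RT(s)/\sum_iT_i(s)$ on the simplex $\sum_is_i=R$. This gives a point $c_R$ of the simplex with $T(c_R)=\lambda c_R$, where necessarily $\lambda<1$. Its orbit decreases to a fixed point of $T$, hence to $0$.

Let $k_R$ be the first index with $|T^{k_R}(c_R)|\le1$, and put $a_j^R=T^{k_R-j}(c_R)$ for $j\le k_R$. Then
$$|a_0^R|\le1<|a_1^R|,\qquad |a_j^R|\le|a_{j+1}^R|\le\kappa^{-1}(|a_j^R|).$$
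Thus $k_R\to\infty$ as $R\to\infty$, and $a_j^R$ is bounded for each fixed $j$. A diagonal subsequence yields $(a_j)_{j\in\mathbb Z}$ with
$$T(a_{j+1})=a_j\le a_{j+1},\qquad |a_1|\ge1.$$
All $a_j$ are nonzero. Since $0$ is the only fixed point of $T$, we have $a_j\to0$ as $j\to-\infty$ and $|a_j|\to\infty$ as $j\to\infty$. Moreover, $G(a_{j+1})\ll a_j$.

Choose a strictly increasing sequence $(\lambda_j)_{j\in\mathbb Z}$ in $(0,1)$, and put
$$b_j=(1-\lambda_j)G(a_{j+1})+\lambda_ja_j.$$
Every component of $b_j$ increases strictly from $0$ to $\infty$, and $G(b_{j+1})\le G(a_{j+1})\ll b_j$. Set $\sigma(0)=0$ and $\sigma(2^j)=b_j$, and interpolate linearly. For $2^j\le r\le2^{j+1}$, we get $G(\sigma(r))\le G(b_{j+1})\ll b_j\le\sigma(r)$. ∎

The second lemma turns finite configurations into a network. A *profile* on $\mathbb R^{n_i}$ is a continuous even function $N_i$ that increases strictly along rays from the origin and equals $|y|$ unless $1<|y|<4$.

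**Lemma 14.** *Let $\omega_i=|x_i|$ and $H\subset\mathbb N$. Suppose that for each $m\notin H$ there are points $z(0),\dots,z(m)\in\mathbb R^n$ such that:*

1. *they span distinct lines, and $2\le|z(k)|\le3$;*
2. *$z(m)$ is obtained from $z(0)$ by reversing the sign of its last block;*
3. *for each $M\in H$ with $M<m$, there are profiles $N_i$ for which $N(x)=\max_iN_i(x_i)$ satisfies $N(z(k+M))<N(z(k))$ for $0\le k\le m-M$.*

*Then there is a smooth $f$ such that $x^+=f(x)+u$ is ISS and $\mathcal H_{\rm free}=H$. If all subsystems are scalar, then also $\mathcal H(W)=H$ for $W_i=|x_i|$.*

*Proof.* If $H=\mathbb N$, take $f=0$. Otherwise list $\mathbb N\setminus H$ as an infinite sequence $m_1,m_2,\dots$, with repetitions if necessary. Write $z_j(k)$ and $N^{j,M}$ for the data belonging to $m_j$. For $M\in H$ with $M>m_j$, use the profiles $|\cdot|$.

*Construction.* Let $B_{j,k}$ be the union of the closed balls of radius $\delta_j$ about $\pm z_j(k)$. Choose $\delta_j\in(0,\frac14)$ and $\theta_j\in(0,1)$ so that, for all $M\in H$:

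- (a) $B_{j,k}$ has distance greater than $\delta_j$ from the line through $z_j(k')$ whenever $k'\ne k$;
- (b) $1\le\theta_jN^{j,M}(x)$ for $x\in B_{j,k}$;
- (c) $N^{j,M}(y)\le\theta_jN^{j,M}(x)$ whenever $k+M\le m_j$, $x\in B_{j,k}$, and $y$ is within $\delta_j$ of the segment $[-1,1]\,z_j(k+M)$.

This is possible by continuity. For each $j$ only finitely many functions occur, each exceeds $1$ at the points $z_j(k)$, and its maximum on such a segment is attained at the endpoints.

Put $R_0=1$, and choose $R_j$ with $\delta_jR_j\ge3R_{j-1}$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, supported in the open unit ball, with $\chi(0)=1$. Define
$$f(x)=\sum_{j\ge1}\ \sum_{k=0}^{m_j-1}\ \sum_{\epsilon=\pm1}\epsilon\,\chi\!\left(\frac{x-\epsilon R_jz_j(k)}{\delta_jR_j}\right)R_j\,z_j(k+1).$$
The supports are disjoint and locally finite, so $f$ is smooth. The terms with index $j$ are supported in
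$$U_j=\bigcup_{k<m_j}R_jB_{j,k}\subset\{R_j<|x|<4R_j\}.$$
On $\{|x|\le4R_j\}$ we have $|f|\le3R_j$. On the part of this ball outside $U_j$ we have $|f|\le3R_{j-1}$. In particular, the ball is invariant when $\|u\|\le R_j$.

*Solutions.* Let $J(r)=\min\{j\ge1:r\le\delta_jR_j\}$. Choose $\gamma\in\mathcal K_\infty$ with $\gamma\ge\mathrm{id}$ and $\gamma(r)\ge4R_{J(r)}$ for $r\ge1$. Let $\|u\|\le r$. There are two cases.

*Case 1: $\xi\notin U_j$ for all $j\ge J(r)$.* If $r<1$, then $x(t)=u(t-1)$ for $t\ge1$. If $r\ge1$, then $x(1)$ lies in the invariant ball of radius $4R_{J(r)}$. Either way, $|x(t)|\le\gamma(r)$ for all $t\ge1$.

*Case 2: $\xi\in R_jB_{j,k}$ with $j\ge J(r)$ and $k<m_j$.* Here $r\le\delta_jR_j$, and $|x(t)|\le4R_j\le4|\xi|$ for all $t$. Let $\tau$ be the first time outside $U_j$. By (a) and induction, $\tau\le m_j-k$, and
$$x(t)/R_j\ \text{ is within $\delta_j$ of }\ [-1,1]\,z_j(k+t)\qquad(1\le t\le\tau).\tag{11}$$
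After that,
$$|x(t)|\le3R_{j-1}+\delta_jR_j<R_j\qquad(t>\tau).\tag{12}$$

At time $\tau$, the solution is in Case 1, or in Case 2 with a smaller $j$. Thus $|x(t)|\le\gamma(r)$ for $t>m_1+\dots+m_j$. Choose a continuous nondecreasing $T:\mathbb R_+\to\mathbb R_+$ with $T(R_j)\ge m_1+\dots+m_j$. The ISS estimate then holds with $\beta(s,t)=4s\,e^{T(s)-t}$.

*Every $M\in H$ is a horizon.* Put $V_i(y)=R_jN_i^{j,M}(y/R_j)$ if $R_j\le|y|\le4R_j$ for some $j\ge1$, and $V_i(y)=|y|$ otherwise. These functions are continuous, even and strictly increasing along rays, and $|y|/4\le V_i(y)\le4|y|$. Let $V=\max_iV_i$.

In Case 1, $V(x(M))\le4\gamma(r)$. In Case 2, $V(\xi)=R_jN^{j,M}(\xi/R_j)\in[R_j,4R_j]$, and
$$V(x(M))\le R_j\max\{1,N^{j,M}(x(M)/R_j)\}\le\theta_jV(\xi).$$
For $M\le\tau$ this follows from (11), (b) and (c). For $M>\tau$ it follows from (12) and (b).

Choose a continuous nondecreasing $\theta:\mathbb R_+\to(0,1)$ with $\theta(R_j)\ge\theta_j$. Then (4) holds with $\alpha(s)=\theta(s)s$. For scalar subsystems, each $V_i$ is a $\mathcal K_\infty$-function of $|x_i|$, so $M$ is also a horizon for $W_i=|x_i|$.

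*No $m_j$ is a horizon.* With zero input, $\pm R_jz_j(0)$ is sent to $\pm R_jz_j(m_j)$ in $m_j$ steps. By hypothesis 2, these two pairs of points have the same projection onto each subsystem. Every maximum $V$ of local functions therefore satisfies
$$\max_\pm V(\pm R_jz_j(m_j))=\max_\pm V(\pm R_jz_j(0))>0,$$
which contradicts (4). ∎

## References

[1] N. Noroozi, R. Geiselhart, L. Grüne, B. S. Rüffer and F. R. Wirth, "Non-conservative discrete-time ISS small-gain conditions for closed sets," arXiv:1612.03710, 2016.

[2] D. Aeyels and J. Peuteman, "A new asymptotic stability criterion for nonlinear time-variant differential equations," *IEEE Trans. Autom. Control*, vol. 43, 1998.

[3] R. H. Gielen and M. Lazar, "On stability analysis methods for large-scale discrete-time systems," *Automatica*, vol. 55, 2015.

[4] R. Geiselhart, M. Lazar and F. R. Wirth, "A relaxed small-gain theorem for interconnected discrete-time systems," *IEEE Trans. Autom. Control*, vol. 60, 2015.

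[5] R. Geiselhart and F. R. Wirth, "Relaxed ISS small-gain theorems for discrete-time systems," *SIAM J. Control Optim.*, vol. 54, 2016.

[6] N. Noroozi, A. Mironchenko and F. R. Wirth, "A relaxed small-gain theorem for infinite networks," arXiv:2011.10876, 2020.

[7] S. Rubaiyat and J. I. Poveda, "Fixed-time ISS for interconnected discrete-time systems, Part II: Finite-horizon Lyapunov functions," arXiv:2610.00660, 2026.

[8] N. Noroozi and M. Sharifi, "Distributed model predictive control via finite-step control Lyapunov functions," arXiv:2608.22382, 2026.

[9] S. N. Dashkovskiy, B. S. Rüffer and F. R. Wirth, "Small gain theorems for large scale systems and construction of ISS Lyapunov functions," *SIAM J. Control Optim.*, vol. 48, 2010.

[10] B. S. Rüffer, "Monotone inequalities, dynamical systems, and paths in the positive orthant of Euclidean $n$-space," *Positivity*, vol. 14, 2010.

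[11] G. Dirr, H. Ito, A. Rantzer and B. S. Rüffer, "Separable Lyapunov functions for monotone systems: Constructions and limitations," *Discrete Contin. Dyn. Syst. Ser. B*, vol. 20, 2015.

[12] K. A. Baker and A. F. Pixley, "Polynomial interpolation and the Chinese remainder theorem for algebraic systems," *Math. Z.*, vol. 143, 1975.

[13] B. Dushnik, "Concerning a certain set of arrangements," *Proc. Amer. Math. Soc.*, vol. 1, 1950.

[14] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, 1964.

[15] D. Lewis and V. Souza, "The order dimension of divisibility," *J. Combin. Theory Ser. A*, vol. 179, 2021.
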